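\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\nn}{\mathbf{n}}

\begin{document}

\title{Distributed Scheduling over Gauss--Markov Channels: When Time Dependence Beats the $1/e$ Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $K$ users who share a collision channel, each observing only its own capacity. As $K$ grows, threshold scheduling achieves a fraction $1/e$ of the centralized throughput, with or without time dependence. We ask how much of the loss can be recovered by an arbitrary distributed algorithm which hears idle/success/collision feedback and has no separate signaling phase.

We first take Gaussian capacities with a Good-Bad state and a Gauss--Markov component of correlation $\rho\ge0$. For $\rho\le1/e$, no algorithm improves the fraction $1/e$. If the two states have the same variance, the optimal fraction is exactly $\max_n(1+\rho+\dots+\rho^n)/(n+e)$ for every $\rho\le0.876$. For larger $\rho$ we give bounds, which show that the loss is asymptotic to $\sqrt{2(1-\rho)}$ as $\rho\to1$.

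We then take Gauss--Markov Rayleigh fading. For every fixed $0<\rho<1$ the optimal throughput is $\log\log K-(2+o(1))\sqrt{\log(1/\rho)\log\log K}$, so the factor $1/e$ disappears. This is achieved by handing the channel over through deliberate collisions. The main converse decomposes the unresolved users into two independent copies of one point process.
\end{abstract}

\section{Introduction}

A base station which serves many users gains much by scheduling, in each slot, a user whose channel is near its peak. Finding that user centrally requires reports from the whole population. Threshold scheduling avoids the reports: each user transmits when its own capacity exceeds a level which one user exceeds on average. The number of exceedances is nearly Poisson, hence only a fraction $1/e$ of the slots is used. This $1/e$ law was found by Qin and Berry \cite{qin06}, and was studied for non-homogeneous users in \cite{kampeas}.

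Shmuel, Cohen and Gurewitz \cite{scg} carried the law over to time dependent channels. In their model, a Good-Bad Markov chain selects the parameters of a Gaussian capacity. They showed that the exceedances still converge to a Poisson process, and that threshold scheduling still achieves $1/e$ of the centralized throughput. This leaves a natural question. \emph{Is the factor $1/e$ the price of distributed scheduling over a time dependent channel, or only the price of the threshold rule?} Poisson exceedances do not settle it. A user who has just exceeded the threshold may have almost no chance of exceeding it again, and yet keep a fixed fraction of its capacity. This distinction is familiar in extreme value theory \cite{ht}.

Several known schemes exploit a channel which stays \emph{constant} for a long time. Opportunistic splitting \cite{qin04} finds the best user in about $2.5$ mini-slots (see also \cite{shah}), and then uses it for the rest of a coherence block. In \cite{oar} and \cite{zheng}, the winner of a contention keeps the channel when its rate is high, an idea which goes back, without fading, to Reservation ALOHA \cite{crowther}. These works analyze or optimize a given form of protocol. We are not aware of a result which determines the best throughput over all algorithms when the channel changes in every slot, is correlated in time, and every contention step costs a full slot.

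The difficulty is the converse, since collisions reveal information which may be used later. For the classical Poisson collision channel, this is the reason for the gap between the achievable rate $0.487$ \cite{gallager} and the upper bound $0.568$ \cite{tl}. Here, the value of such information decays with time, and we show that matching bounds can be obtained.

\subsection{Main contributions}

We add a Gauss--Markov component, with correlation $\rho$, to the model of \cite{scg}. That model is the case $\rho=0$. We also treat Rayleigh fading without the Gaussian approximation. There are three results.

First, we determine when time dependence helps. For $\rho\le1/e$, and in particular in the model of \cite{scg}, threshold scheduling is asymptotically optimal among all distributed algorithms. If the Good-Bad chain is nonnegatively correlated and its Good periods last at least $e$ slots on average, we give a necessary and sufficient condition: the factor $1/e$ can be improved if and only if a winner keeps, on average, more than $1/e$ of its capacity in the next slot.

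Second, for states of equal variance, we find the optimal constant for all $\rho\le\rho^*\approx0.8767$. In this range it is optimal to reserve a few slots for each winner and to leave collisions unresolved. This rule is not optimal for $\rho\ge0.91$. Above $\rho^*$ we only bound the constant, but the bounds give the exact asymptotic loss as $\rho\to1$.

Third, for Rayleigh fading and every fixed $0<\rho<1$, we find the leading term of the gap between distributed and centralized scheduling. It is attained by a \emph{preemption} algorithm, which wastes asymptotically one slot per change of user. Plain contention wastes $e-1$ slots.

Our main converse is a genie argument, in the tradition of Molle \cite{molle}. Its new element is the class of conditional laws which the genie maintains: those whose generating function is a monomial times a \emph{square}.

Section \ref{sec-model} defines the model. Section \ref{sec-perf} presents the algorithms and their throughput. Section \ref{sec-law} gives the converse and the scaling laws, and Section \ref{sec-conc} concludes.

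\section{System Model and Assumptions}\label{sec-model}

There are $K$ backlogged users, whose channels are independent, identically distributed and stationary. The channel of user $i$ is driven by a process in $\mathbb{R}^D$,
\begin{equation*}
Z_i(t)=\rho Z_i(t-1)+\sqrt{1-\rho^2}\,W_i(t),\qquad 0\le\rho<1,
\end{equation*}
where the $W_i(t)$ are independent standard Gaussian vectors. We use two models for the capacity. Logarithms are natural, and all channel parameters stay fixed as $K\to\infty$.

\emph{The Good-Bad model.} Here $D=1$ and
\begin{equation*}
C_i(t)=\mu_{J_i(t)}+\sigma_{J_i(t)}Z_i(t),\qquad \sigma_g\ge\sigma_b>0 .
\end{equation*}
The chain $J_i(t)\in\{g,b\}$ is independent of $Z_i$. It moves from Good to Bad with probability $\alpha$ and back with probability $\beta$, where $0<\alpha,\beta<1$. We write
\begin{equation*}
S_K=\sigma_g\sqrt{2\log K},\qquad \nu=\sigma_b/\sigma_g,\qquad \mu_*=\max\{|\mu_g|,|\mu_b|\}.
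\end{equation*}
The centralized throughput $\E\max_iC_i(t)$ is $(1+o(1))S_K$ \cite{scg}.

\emph{The Rayleigh model.} With $m$ receive antennas, $D=2m$ and
\begin{equation*}
C_i(t)=\log\big(1+P\|Z_i(t)\|^2\big),\qquad P>0 .
\end{equation*}
We write $L=\log\log K$ and, for $\rho>0$, $\theta=2\log(1/\rho)$. The centralized throughput is $L+O(1)$.

If user $i$ is the only transmitter in slot $t$, the slot earns the reward $C_i(t)$. Otherwise it earns nothing. After each slot, all users hear the feedback $0$, $1$ or $2$, for idle, success and collision.

\begin{Definition}
In a distributed algorithm, the decision of user $i$ in slot $t$ is any measurable function of its own channel variables up to and including time $t$, of the past feedback, and of a random element $U$ which is independent of the channels. The function may depend on $i$, $t$ and $K$. The throughput is the upper limit of the time average of the expected rewards, and $R_K$ is its supremum over all algorithms.
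\end{Definition}

Thus, identities, a common clock and unbounded memory are allowed. The element $U$ may contain private and shared coins. It may also contain packet arrivals, so our upper bounds hold for users with queues as well. In the Good-Bad model we study
\begin{equation*}
\underline c=\liminf_{K\to\infty}R_K/S_K,\qquad \overline c=\limsup_{K\to\infty}R_K/S_K .
\end{equation*}

\section{Performance analysis}\label{sec-perf}

Let the threshold $u$ satisfy $\Pr(C_i(t)>u)=1/K$, and divide time into frames of $N=\lceil\log K\rceil$ slots. A user is \emph{called} in slot $s$ if $s$ is the first slot of the frame in which its capacity exceeds $u$. Its \emph{age} in slot $t\ge s$ is $t-s$.

The algorithms of this section restart in every frame. Only called users transmit, according to a common rule which depends on the call time, on private coins and on which earlier slots were successful. Such algorithms can be analyzed in an \emph{ideal frame}, where the numbers of users called in different slots are independent Poisson variables of mean $1$, and a success at age $k$ earns
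\begin{equation*}
\bar r_k=\E[C(k)\mid C(0)>u].
\end{equation*}

We use Le Cam's inequality \cite{lecam} in the following form. If independent users contribute at most one point each, with probabilities $\epsilon_i$, then their point process is within total variation distance $\sum_i\epsilon_i^2$ of the Poisson process with the same intensity.

\begin{lemma}\label{lem-ideal}
The throughput of such an algorithm differs by $o(1)$ from its mean reward per slot in the ideal frame. In the Good-Bad model, uniformly in $k\ge0$,
\begin{equation}\label{eq-prof1}
\bar r_k\ge(\rho_k-o(1))S_K,\qquad \rho_k=\rho^k\,\E[\sigma_{J(k)}\mid J(0)=g]/\sigma_g .
\end{equation}
In the Rayleigh model with $\rho>0$, uniformly in $k\ge0$,
\begin{equation}\label{eq-prof2}
\bar r_k\ge(L-k\theta)^+-O(1).
\end{equation}
\end{lemma}

\begin{proof}
Gaussian tail estimates give $u=(1+o(1))S_K$ in the first model, and $e^u-1=(2P+o(1))\log K$ in the second. In both, an exceedance implies $\|Z\|^2\ge(2-o(1))\log K$. For $k\ge1$, the covariance matrix of $(Z(0),Z(k))$ is at most $(1+\rho)I$. Hence, uniformly in $k\ge1$,
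\begin{equation}\label{eq-double}
\Pr(C(0)>u,\ C(k)>u)\le K^{-2/(1+\rho)+o(1)} .
\end{equation}

Give a user called in slot $s$ the mark $(s,(C_i(s+k))_{k\ge0})$. By Le Cam's inequality, the marks in a frame are within distance $N^2/K$ of a Poisson process. Now replace ``first exceedance at $s$'' by ``exceedance at $s$'' in the intensity of this process. By \eqref{eq-double}, this adds mass at most $N^2K^{1-2/(1+\rho)+o(1)}$. In the resulting process the counts are independent Poisson variables of mean $1$. The capacity sequences are independent of the counts, and have the law of $(C(k))_{k\ge0}$ given $C(0)>u$. The feedback depends only on counts and coins, so a success at age $k$ has mean reward $\bar r_k$.

The coupling fails with probability $O(K^{-\epsilon})$ for some $\epsilon>0$. In both systems, the reward of a slot has second moment $O(\log K)$. The first claim follows by Cauchy--Schwarz.

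In the Good-Bad model, $\bar r_k=O(1)+\rho^k\E[Z(0)\sigma_{J(k)}\mid C(0)>u]$, and $Z(0)\ge(1-o(1))\sqrt{2\log K}$ on the conditioning event. This proves \eqref{eq-prof1} if $\nu=1$. If $\nu<1$, we also use $\Pr(J(0)=b,\ C(0)>u)=K^{-1/\nu^2+o(1)}=o(1/K)$.

In the Rayleigh model, identify $\mathbb{R}^{2m}$ with $\mathbb{C}^m$. The component of $Z(k)$ along $Z(0)$ is $\rho^k\|Z(0)\|+\xi$, where $\xi$ is circularly symmetric and independent of $Z(0)$. Jensen's formula gives $\E\log|a+\xi|\ge\log|a|$. Thus $\bar r_k\ge\log(e^u-1)-k\theta$. Since also $\bar r_k\ge0$, we get \eqref{eq-prof2}.
\end{proof}

We may therefore work in the ideal frame with the rewards $r_k=\rho_k$ (in units of $S_K$) or $r_k=(L-k\theta)^+$. Both satisfy $0\le r_k\le r_0$. Our algorithms are regenerative. If the expected time to the next regeneration is at most $\Gamma$ from every state, then Wald's identity, applied to the cycles which start in the frame, shows that the mean reward per slot is at least
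\begin{equation}\label{eq-wald}
\frac{\E[\text{reward of a cycle}]}{\E[\text{length of a cycle}]}-\frac{2r_0\Gamma}{N}.
\end{equation}
The last term tends to zero in every use below.

\subsection{Scheduling with Reservation}

In a \emph{contention slot}, the users called in that slot transmit. After a success, the winner transmits alone for $n$ more slots, and then contention resumes. Define
\begin{equation}\label{eq-AB}
A(\rho)=\max_{n\ge0}\frac{1+\rho+\dots+\rho^n}{n+e},\qquad
B(\rho)=\max_{n\ge1}\frac{\rho+\dots+\rho^n}{n+1}.
\end{equation}

\begin{theorem}\label{thm-res}
In the Good-Bad model, $\underline c\ge(\rho_0+\dots+\rho_n)/(n+e)$ for every $n\ge0$. In particular, $\underline c\ge A((1-\alpha)\rho)\ge1/e$, and $\underline c\ge A(\rho)$ if $\sigma_g=\sigma_b$.
\end{theorem}

\begin{proof}
Contention lasts $e$ slots on average, including the successful one. A cycle thus has mean length $n+e$ and reward $\rho_0+\dots+\rho_n$. Apply Lemma \ref{lem-ideal} and \eqref{eq-wald}. Finally, $\rho_k\ge\rho^k(1-\alpha)^k$, and $\rho_k=\rho^k$ if $\sigma_g=\sigma_b$.
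\end{proof}

It is convenient to describe \eqref{eq-AB} through the nonincreasing function
\begin{equation*}
H(c)=\sum_{k\ge1}(\rho^k-c)^+=\max_{n\ge0}\sum_{k=1}^n(\rho^k-c),\qquad c>0 .
\end{equation*}
Directly from the definitions,
\begin{equation}\label{eq-H}
c\ge A(\rho)\iff1+H(c)\le ec,\qquad c\ge B(\rho)\iff H(c)\le c ,
\end{equation}
and $A(\rho)$ is the unique solution of $1+H(c)=ec$.

\subsection{Scheduling with Preemption}

Reservation leaves slots idle while it waits for a new user. This can be avoided by letting the old user transmit until a new one interrupts it. Deliberate test packets are known from contention with binary feedback \cite{mb}. Here the test packet also carries data. The algorithm has two parameters, $n\ge1$ and $0<\tau\le1$.
\begin{enumerate}
\item If no user holds the channel, run contention slots until a success. The winner becomes the \emph{holder}.
\item The holder transmits alone up to age $n$.
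\item From then on the slots are \emph{open}. The holder keeps transmitting, and each user called in the current slot transmits with probability $\tau$. Such a transmitter is a \emph{challenger}.
\item After the first unsuccessful open slot, the holder stops, and the challengers transmit once more. If this slot succeeds, its transmitter is the new holder. Otherwise, return to step 1.
\end{enumerate}
For small $\tau$ there is usually a single challenger, and the handover costs one slot.

\begin{theorem}\label{thm-pre}
In the Rayleigh model with $\rho>0$, $R_K\ge L-(1+o(1))\sqrt{2\theta L}$. In the Good-Bad model with $\sigma_g=\sigma_b$, we have $\underline c\ge1-(1+o(1))\sqrt{2(1-\rho)}$ as $\rho\to1$, and $\underline c>A(\rho)$ for every $\rho\ge0.91$.
\end{theorem}

\begin{proof}
Suppose $r_k\ge r_0(1-k\delta)$ for all $k$, where $\delta\to0$. Take $n=\lceil\sqrt{2/\delta}\rceil$ and $\tau=n^{-1/2}$. End a cycle with each success at age $1$. A cycle has at least $n+1$ slots, and $\Gamma=O(n)$.

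The number $X$ of successful open slots in a cycle satisfies $\Pr(X\ge j)=e^{-\tau j}$, so $\E X^2=O(n)$. Given that there is a challenger, there is more than one with probability $1-\tau/(e^\tau-1)\le\tau/2$. In that case we waste one further collision and, on average, $e-1$ contention slots. A cycle therefore wastes at most $1+e\tau/2$ slots on average. Its successes have the ages $1,\dots,n+X$ and possibly $0$. Relative to a reward of $r_0$ in every slot, its mean loss is at most
\begin{equation*}
r_0\Big(1+\frac{e\tau}{2}+\frac\delta2\,\E(n+X+1)^2\Big)=(2+o(1))r_0 .
\end{equation*}
The loss per slot is thus at most $(1+o(1))r_0\sqrt{2\delta}$. The first two claims follow by taking $(r_0,\delta)=(L,\theta/L)$ and $(r_0,\delta)=(1,1-\rho)$.

For the last claim, put $c=A(\rho)$. For $\rho\ge0.91$, the choice $n=4$ in \eqref{eq-AB} gives $c>0.621$, while $e-1/\rho>1.619$. The product exceeds $1$, so
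\begin{equation*}
H(c)=ec-1>c/\rho .
\end{equation*}
Let $n\ge1$ be the largest integer with $\rho^n>c$. Then $\rho^n\le c/\rho<H(c)$. For reservation with this $n$, the mean of (reward $-\,c\,\times$ length) over a cycle is $1+H(c)-ec=0$.

Now make the slot of age $n$ open. If it fails, the challengers transmit once more, and a single challenger keeps the channel alone up to age $n$. In all cases contention then resumes. The mean of (reward $-\,c\,\times$ length) becomes
\begin{equation*}
-(1-e^{-\tau})\rho^n+\tau e^{-\tau}H(c)-O(\tau^2),
\end{equation*}
which is positive for a small fixed $\tau$.
\end{proof}

\section{Optimal Scaling Laws Under Time Dependent Channels}\label{sec-law}

We now bound the throughput of an arbitrary algorithm. We first replace the $K$ users by a Poisson population, then bound the reward which can be collected from such a population, and finally derive the scaling laws.

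\subsection{Reduction to a Poisson Population}

\begin{Definition}
A Poisson game with horizon $T$ and rewards $r_0\ge r_1\ge\dots\ge0$ has finitely many types $a$. The numbers of players of the different types are independent Poisson variables with means $\lambda_a$. A node at time $t$ is a word $v\in\{0,1,2\}^{t-1}$. Each node at time $t\le T$ has a set $I_v$ of types and an integer $j_v\ge0$.

Play starts at the empty word. At $v$, all players with types in $I_v$ transmit, together with $j_v$ known players, and the feedback is appended to $v$. A known player has age $t$. A type has age $t-s$, where $s$ is the time of the first node on the path to $v$, including $v$, whose set contains it. A success at age $k$ earns $r_k$.
\end{Definition}

Let $\varphi(x)=\mu_*+\sigma_gx$ in the Good-Bad model, and $\varphi(x)=\log(1+Px^2)$ in the Rayleigh model. In both, $C_i(t)\le\varphi(\|Z_i(t)\|)$.

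\begin{lemma}\label{lem-red}
Let $T=\lceil L\rceil$. There are $b=(1+o(1))\sqrt{2\log K}$ and $d=O(\sqrt L)$ such that $R_K\le V^*/T+o(1)$, where $V^*$ is the supremum of the expected total reward over Poisson games with horizon $T$ and rewards
\begin{equation}\label{eq-r}
r_k=\varphi(\rho^kb+d).
\end{equation}
\end{lemma}

The proof is given in Appendix \ref{app-red}.

\subsection{An Upper Bound for All Algorithms}

The following lemma is the core of the converse. Its first condition says that learning everything about the present contenders is worth at most one slot. Its second condition says that contention followed by reservation earns at most $\gamma$ per slot.

\begin{lemma}\label{lem-key}
Let $\gamma>0$ and $H_k=\sum_{j\ge k}(r_j-\gamma)^+$. If
\begin{equation}\label{eq-cond}
H_1\le\gamma\qquad\text{and}\qquad r_0+H_1\le e\gamma ,
\end{equation}
then the expected total reward in every Poisson game with horizon $T$ is at most $(T+1)\gamma$.
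\end{lemma}

The proof uses the function
\begin{equation*}
w(z)=\sqrt2\,z\int_0^1(1-s)e^{(1+s)z/2}\,ds .
\end{equation*}

\begin{lemma}\label{lem-w}
The power series of $e^z-1-w(z)$ has nonnegative coefficients. Moreover, for all $x,y,\lambda\ge0$,
\begin{equation}\label{eq-quad}
x^2(e^\lambda-e\lambda)+y^2e^\lambda-2xy(1-w(\lambda))\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
We have $w(z)=\sum_{n\ge0}w_nz^{n+1}/n!$ with $w_n=4\sqrt2\int_{1/2}^1(1-q)q^n\,dq$. The first claim is that $w_n\le1/(n+1)$. The first four values are
\begin{equation*}
\frac{\sqrt2}{2}<1,\qquad\frac{\sqrt2}{3}<\frac12,\qquad\frac{11\sqrt2}{48}<\frac13,\qquad\frac{13\sqrt2}{80}<\frac14 .
\end{equation*}
For $n\ge4$, $w_n\le4\sqrt2/((n+1)(n+2))\le1/(n+1)$.

The first two coefficients give $w(\lambda)\ge0.7\lambda+0.47\lambda^2$. If $\lambda\ge1$, then $w(\lambda)\ge1$, and \eqref{eq-quad} follows from $e^\lambda\ge e\lambda$. If $\lambda\le1$, then $w(\lambda)\ge(\lambda+\lambda^2)/2$, and Taylor's formula at $1$ gives
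\begin{equation*}
e^\lambda-e\lambda=(1-\lambda)^2\int_0^1(1-s)e^{1-s(1-\lambda)}ds\ge(1-\lambda)^2\int_0^1(1-s)e^{1-s}ds=(1-\lambda)^2 .
\end{equation*}
The first two terms of \eqref{eq-quad} therefore sum to at least
\begin{equation*}
2xy(1-\lambda)e^{\lambda/2}\ge2xy\Big(1-\frac{\lambda+\lambda^2}{2}\Big)\ge2xy(1-w(\lambda)).\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-key}]
Call a type \emph{old} at $v$ if it belongs to the set of a strict ancestor of $v$. Introduce a variable $z_a$ for each type, and encode a vector $\nn$ of counts of the old types by the monomial $z^{\nn}$. For $v$ at time $t$, let $V_v(z^{\nn})$ be the expected sum of (reward $-\,\gamma$) over the slots $t,\dots,T$, when play starts at $v$ with these counts and all other types have their independent Poisson counts. This is defined for every $\nn$, whether or not it agrees with the feedback $v$. At time $T+1$, set $V_v=0$.

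A \emph{positive series} is a power series $F$ with nonnegative coefficients whose sum $|F|$, its \emph{mass}, is finite. Since $V_v$ is bounded on monomials, it extends linearly to positive series in the old variables.

\emph{Claim.} Let $v$ be at time $t$, and let $1\le k\le t$. If every type in $z^{\nn}$ has age at least $k$ at $v$, then for every positive series $F$ in the old variables,
\begin{equation}\label{eq-claim}
V_v(z^{\nn}F^2)\le H_k|F|^2 .
\end{equation}
Here $z^{\nn}$ stands for players whom a genie has revealed, and $F^2$ for two independent copies of an arbitrary point process. At the root, \eqref{eq-claim} with $k=1$ and $F=1$ bounds the expected total reward by $T\gamma+H_1\le(T+1)\gamma$, as required.

We prove the claim by backward induction. It is trivial at time $T+1$. Assume it at the children $v'$ of $v$. Applying it to each monomial separately, we get, for every positive series $G$,
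\begin{equation}\label{eq-expose}
V_{v'}(G)\le H_1|G|,\qquad\text{and}\quad V_{v'}(G)\le H_2|G|\ \text{ if all types in $G$ are old at $v$.}
\end{equation}

Let $f=\sum\lambda_az_a$, summed over the types in $I_v$ which are not old, and let $\lambda=|f|$. These new players have the generating function $e^{f-\lambda}$. Hence $e^\lambda V_v(z^{\nn}F^2)$ is a sum over the monomials of $z^{\nn}F^2e^f$. Each monomial determines the feedback and the child $v'$. Per unit of mass, it contributes its reward, minus $\gamma$, plus its value under $V_{v'}$. The total mass is $e^\lambda|F|^2$. By \eqref{eq-expose} and \eqref{eq-cond},
\begin{equation}\label{eq-coll}
\text{a monomial which causes a collision contributes at most } H_1-\gamma\le0 .
\end{equation}

Write $F=F_0+F_+$, where $F_0$ collects the terms with no variable from $I_v$. Let $F_1$ collect the terms of degree exactly one in those variables. Put $x=|F_0|$ and $y=|F_+|$. Let $\ell$ be $j_v$ plus the degree of $z^{\nn}$ in the variables of $I_v$.

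\emph{Case 1: $\ell\ge1$.} The slot is never idle. A success requires $\ell=1$, and the successful part is then $z^{\nn}F_0^2$. The transmitter has age at least $k$. By the induction hypothesis with $k+1$, this part contributes at most $r_k-\gamma+H_{k+1}\le H_k$ per unit of mass. Together with \eqref{eq-coll}, this proves \eqref{eq-claim}.

\emph{Case 2: $\ell=0$.} We omit the common factor $z^{\nn}$. The series $F^2e^f$ splits into four parts.
\begin{enumerate}
\item The idle part is $F_0^2$. By the induction hypothesis, it contributes at most $(H_{k+1}-\gamma)x^2$.

\item A new player succeeds on $F_0^2f$. By \eqref{eq-expose} and \eqref{eq-cond}, this contributes at most $(r_0-\gamma+H_1)\lambda x^2\le(e-1)\gamma\lambda x^2$.

\item An old player succeeds on $2F_0F_1$. By \eqref{eq-expose}, this contributes at most $r_1-\gamma+H_2\le H_1\le\gamma$ per unit of mass, hence at most $2\gamma xy$.

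\item The collision part is
\begin{equation}\label{eq-cpart}
F_+^2e^f+2F_0F_+(e^f-1)+F_0^2(e^f-1-f)+2F_0(F_+-F_1).
\end{equation}
\end{enumerate}

The bound \eqref{eq-coll} is too weak to offset the successes, so we extract squares from \eqref{eq-cpart}. Since $e^f-1-f=f^2\int_0^1(1-s)e^{sf}ds$, we have
\begin{align*}
Q&:=\int_0^1(1-s)\Big(\sqrt2\,F_+e^{f/2}+F_0fe^{sf/2}\Big)^2ds\\
&\phantom{:}=F_+^2e^f+2F_0F_+w(f)+F_0^2(e^f-1-f).
\end{align*}
By Lemma \ref{lem-w}, \eqref{eq-cpart} minus $Q$ is a positive series, and by \eqref{eq-coll} it contributes at most $0$. The series $Q$ is a mixture of squares of positive series, in variables which are old at the child. By the induction hypothesis and Fubini's theorem, it contributes at most $(H_{k+1}-\gamma)|Q|$, where
\begin{equation*}
|Q|=y^2e^\lambda+2xy\,w(\lambda)+x^2(e^\lambda-1-\lambda).
\end{equation*}

Adding the four parts,
\begin{equation*}
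e^\lambda V_v(z^{\nn}F^2)\le H_{k+1}\big(x^2+|Q|\big)-\gamma\Big[x^2(e^\lambda-e\lambda)+y^2e^\lambda-2xy(1-w(\lambda))\Big].
\end{equation*}
The bracket is nonnegative by \eqref{eq-quad}. Also, $x^2+|Q|\le e^\lambda|F|^2$ and $0\le H_{k+1}\le H_k$. This proves \eqref{eq-claim}.
\end{proof}

\subsection{The Good-Bad Channel}

Let $\rho^*\approx0.8767$ be the positive root of
\begin{equation*}
\rho+\rho^2+\rho^3+\rho^4=\frac{5}{e-1}.
\end{equation*}

\begin{theorem}\label{thm-main}
In the Good-Bad model, $\overline c\le\max\{A(\rho),B(\rho)\}$, and this maximum is $A(\rho)$ for $\rho\le\rho^*$. In particular, $R_K/S_K\to1/e$ whenever $\rho\le1/e$. If $\sigma_g=\sigma_b$, then
\begin{equation}\label{eq-exact}
\lim_{K\to\infty}\frac{R_K}{\sigma_g\sqrt{2\log K}}=\max_{n\ge0}\frac{1+\rho+\dots+\rho^n}{n+e}\qquad\text{for }0\le\rho\le\rho^*,
\end{equation}
and both $1-\underline c$ and $1-\overline c$ are asymptotic to $\sqrt{2(1-\rho)}$ as $\rho\to1$.
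\end{theorem}

\begin{proof}
Let $c=\max\{A(\rho),B(\rho)\}$ and $\gamma=\sigma_gbc+\mu_*+\sigma_gd$. For the rewards \eqref{eq-r} we have $H_1=\sigma_gbH(c)$, so \eqref{eq-H} implies \eqref{eq-cond}. Lemmas \ref{lem-red} and \ref{lem-key} give
\begin{equation*}
R_K\le(1+1/T)\gamma+o(1)=(c+o(1))S_K .
\end{equation*}

Put $c^*=1/(e-1)\approx0.582$. At $\rho=\rho^*$ we have $\rho^5\approx0.518<c^*<\rho^4\approx0.591$. Hence $H(c^*)=5c^*-4c^*=ec^*-1$, and so $A(\rho^*)=c^*$. For $\rho\le\rho^*$, monotonicity gives $A=A(\rho)\le c^*$. Then $H(A)=eA-1\le A$, and $B(\rho)\le A$ by \eqref{eq-H}. For $\rho\le1/e$ we have $H(1/e)=0$, so $A(\rho)=1/e$. The two limits now follow from Theorem \ref{thm-res}.

Finally, let $\delta=1-\rho\to0$ and $c=1-a\sqrt\delta$, with $a>0$ fixed. The sum $H(c)$ has $(a+o(1))/\sqrt\delta$ positive terms, and $\rho^k=1-(1+o(1))k\delta$ uniformly over them. Hence $H(c)\to a^2/2$. If $a<\sqrt2$, both inequalities in \eqref{eq-H} hold for small $\delta$, so $\overline c\le1-a\sqrt\delta$. Theorem \ref{thm-pre} gives the matching lower bound.
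\end{proof}

The last computation also gives $1-A(\rho)\sim\sqrt{2(e-1)(1-\rho)}$. For slow channels, the loss of reservation is thus larger than the optimal loss by a factor $\sqrt{e-1}$. By Theorem \ref{thm-pre}, the range of \eqref{eq-exact} cannot be extended to $0.91$. Table \ref{tab} evaluates the bounds.

\begin{table}[t]
\centering
\caption{Limiting fraction of the centralized throughput when $\sigma_g=\sigma_b$.}\label{tab}
\begin{tabular}{l|cccccccc}
\hline
$\rho$ & $\le1/e$ & 0.5 & 0.7 & 0.8 & 0.87 & 0.9 & 0.95 & 0.99\\
\hline
Reservation & 0.368 & 0.403 & 0.464 & 0.517 & 0.575 & 0.610 & 0.693 & 0.839\\
Upper bound & 0.368 & 0.403 & 0.464 & 0.517 & 0.575 & 0.619 & 0.719 & 0.866\\
\hline
\end{tabular}
\end{table}

If $\sigma_b<\sigma_g$, a winner also loses capacity by moving to the Bad state. For $\rho\le\rho^*$, Theorems \ref{thm-res} and \ref{thm-main} place the constant between $A((1-\alpha)\rho)$ and $A(\rho)$. The next result locates the point at which time dependence starts to help.

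\begin{theorem}\label{thm-crit}
In the Good-Bad model, assume $\alpha\le1/e$ and $\alpha+\beta\le1$. Then $R_K/S_K\to1/e$ if and only if
\begin{equation*}
\rho_1=\rho\Big(1-\alpha+\alpha\frac{\sigma_b}{\sigma_g}\Big)\le\frac1e .
\end{equation*}
\end{theorem}

\begin{proof}
Theorem \ref{thm-res} gives $\underline c\ge1/e$ and $\underline c\ge(1+\rho_1)/(1+e)$. The latter exceeds $1/e$ when $\rho_1>1/e$. In Appendix \ref{app-crit} we show that $\overline c\le\max\{1/e,\rho_1\}$.
\end{proof}

\subsection{The Rayleigh Channel}

Under the Gaussian approximation, a winner loses a fixed fraction of its capacity per slot. Under Rayleigh fading it loses only about $\theta$ nats out of $L$. The critical correlation therefore drops from $1/e$ to $0$.

\begin{theorem}\label{thm-ray}
In the Rayleigh model, for all fixed $m$, $P$ and $0<\rho<1$,
\begin{equation*}
R_K=\log\log K-(2+o(1))\sqrt{\log(1/\rho)\,\log\log K}.
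\end{equation*}
For $\rho=0$, $R_K=(1/e+o(1))\log\log K$.
\end{theorem}

\begin{proof}
Let $\rho>0$. The lower bound is in Theorem \ref{thm-pre}. Since $b^2=O(\log K)$ and $d^2=O(L)$, there is a constant $c_0$ such that the rewards \eqref{eq-r} satisfy
\begin{equation*}
r_k\le c_0+\max\{L-k\theta,\ \log L\}\qquad\text{for all }k\ge0 .
\end{equation*}
Fix $0<\epsilon<1$, and put $\Delta=(1-\epsilon)\sqrt{2\theta L}$ and $\gamma=c_0+L-\Delta$. For large $K$,
\begin{equation*}
H_1\le\sum_{k\ge1}(\Delta-k\theta)^+\le\frac{\Delta^2}{2\theta}=(1-\epsilon)^2L\le\gamma,
\qquad r_0+H_1\le c_0+2L\le e\gamma .
\end{equation*}
Lemmas \ref{lem-red} and \ref{lem-key} give $R_K\le(1+1/T)\gamma+o(1)=L-\Delta+O(1)$. Now let $\epsilon\to0$.

For $\rho=0$, we have $r_0=L+O(1)$ and $r_k=O(\log L)$ for $k\ge1$. Thus $\gamma=r_0/e$ satisfies \eqref{eq-cond} for large $K$. Threshold scheduling achieves at least $u/e=L/e+O(1)$.
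\end{proof}

\section{Conclusion}\label{sec-conc}

We studied the best throughput of distributed scheduling over channels whose threshold exceedances are asymptotically Poisson. The factor $1/e$ cannot be improved in the Good-Bad model of \cite{scg}, but it is not a consequence of Poisson exceedances alone. It depends on the capacity which a winner keeps after its peak. For equal variances, reservation is optimal up to $\rho^*$. Preemption attains the optimal asymptotic loss as $\rho\to1$, and in Rayleigh fading for every fixed $0<\rho<1$.

All results are asymptotic in $K$. We have not determined the exact Good-Bad constant for a fixed $\rho>\rho^*$, nor for unequal variances once it exceeds $1/e$.

\appendices

\section{Proof of Lemma \ref{lem-red}}\label{app-red}

Fix an algorithm and a block of $T$ consecutive slots, renumbered $1,\dots,T$. All estimates below are uniform in both. Let $\G$ be generated by $U$ and by all channel variables up to time $0$. It determines the feedback before the block. Given $\G$, the future channels of different users are independent.

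Put $M=3^T$, which bounds the number of nodes at times $1,\dots,T$. For a node $v$ at time $t$, let $E_{i,v}$ be the event that user $i$ would transmit in slot $t$ if the feedback in the block so far were $v$. It is determined by $\G$ and by the channel of user $i$ up to time $t$.

\emph{Crowded nodes.} Call $v$ \emph{crowded} if $\sum_i\Pr(E_{i,v}\mid\G)>M$. Let $Y_v$ be the number of events $E_{i,v}$ which occur. For a crowded node,
\begin{equation}\label{eq-crowd}
\Pr(Y_v\le1\mid\G)\le2\,\E[2^{-Y_v}\mid\G]\le2e^{-M/2}.
\end{equation}

\emph{Heavy and light users.} The \emph{type} of user $i$ is the set of uncrowded nodes $v$ for which $E_{i,v}$ occurs. Let $\epsilon_i$ be the probability, given $\G$, that it is nonempty. Then $\sum_i\epsilon_i\le M^2$. Call user $i$ \emph{heavy} if $\epsilon_i>M^{-3}$, and \emph{light} otherwise. There are at most $M^5$ heavy users, and $\sum_{\text{light}}\epsilon_i^2\le1/M$.

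By Le Cam's inequality, given $\G$, the numbers of light users of the nonempty types can be coupled with independent Poisson variables so that they all agree with probability at least $1-1/M$. The coupling does not involve the heavy users.

\emph{The game.} For an uncrowded $v$, let $I_v$ be the set of types which contain $v$, and let $j_v$ be the number of heavy users for which $E_{i,v}$ occurs. For a crowded $v$, let $I_v=\emptyset$ and $j_v=2$. Given $\G$ and the channels of the heavy users, this is a Poisson game. If the coupling succeeds and $Y_v\ge2$ at all crowded nodes, the game and the algorithm have the same feedback sequence.

\emph{The rewards.} For a standard Gaussian vector $W$ in $\mathbb{R}^D$, define $b$ and $d$ by
\begin{equation*}
\Pr(\|W\|>b)=\frac{1}{KM^2},\qquad\Pr(\|W\|>d)=M^{-7}.
\end{equation*}
Since $\log M=O(L)$, they have the stated orders. Consider three events.
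\begin{enumerate}
\item $\|Z_i(t)\|\le b$ for all $i$ and all $0\le t\le T$.
\item $\|Z_i(t)-\rho^tZ_i(0)\|\le d$ for all heavy $i$ and all $1\le t\le T$.
\item $\|Z_i(t)-\rho^{t-s}Z_i(s)\|\le d$ whenever $s\le t\le T$ and $E_{i,v}$ occurs for an uncrowded node $v$ at time $s$.
\end{enumerate}
The vector $Z_i(t)-\rho^{t-s}Z_i(s)$ is centered Gaussian with covariance $(1-\rho^{2(t-s)})I$. It is independent of $U$ and of all channel variables up to time $s$. By the union bound, the three events fail with probabilities at most $(T+1)M^{-2}$, $TM^{5-7}$ and $TM^{2-7}$, respectively.

Thus, outside an event of probability $O(1/M)$, these three events hold, the coupling succeeds and every crowded node has $Y_v\ge2$. In that case, a successful user whose age in the game is $k$ has $\|Z_i(t)\|\le\rho^kb+d$, and earns at most $r_k$.

Since $\E\max_iC_i(t)^2=O(\log K)$, the exceptional event contributes $O(\sqrt{(\log K)/M})$ per slot, by Cauchy--Schwarz. This is $o(1)$, as $M\ge(\log K)^{\log3}$. The rewards of the game are nonnegative, so the expected reward of the block is at most $V^*+o(T)$. Averaging over blocks proves the lemma. \qed

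\section{The Upper Bound in Theorem \ref{thm-crit}}\label{app-crit}

Fix a slot $t$, and condition on $U$ and on all channel variables up to time $t-1$. The users then decide independently, with some transmission probabilities $p_i$. Since $\beta\le1-\alpha$, each user is Good at time $t$ with conditional probability at most $1-\alpha$.

With probability $1-o(1)$, all the values $|Z_i(t-1)|$ and $|Z_i(t)|$ are at most $\sqrt{2\log K}$. By Cauchy--Schwarz, the complementary event contributes $o(S_K)$ to the expected reward. If $\sum_ip_i>L$, then, as in \eqref{eq-crowd}, a success has conditional probability at most $2e^{-L/2}$. This case also contributes $o(S_K)$.

Otherwise, call user $i$ heavy if $p_i>1/L$, and light if not. There are at most $L^2$ heavy users. On the event above, a light user has capacity at most $\mu_*+S_K$, and a heavy user has capacity at most
\begin{equation*}
\mu_*+\rho S_K\frac{\sigma_{J_i(t)}}{\sigma_g}+\sigma_g|W_i(t)| .
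\end{equation*}
The last term, summed over the heavy users, has expectation $O(L^2)=o(S_K)$. The conditional expectation of $\sigma_{J_i(t)}/\sigma_g$ times the indicator that user $i$ transmits is at most
\begin{equation*}
\psi(p_i)=\nu p_i+(1-\nu)\min\{p_i,1-\alpha\}.
\end{equation*}

Let $x$ be the sum of $p_i$ over the light users. The probability that none of them transmits is at most $e^{-x}$, and the probability that exactly one does is at most $xe^{-x+1/L}$. Up to $o(S_K)$, the expected reward is therefore at most $e^{1/L}S_K\,\E\Phi$, where
\begin{equation*}
\Phi=e^{-x}\Big[\rho\sum_i\psi(p_i)\prod_{j\ne i}(1-p_j)+x\prod_i(1-p_i)\Big]
\end{equation*}
and the indices run over the heavy users.

As a function of each $p_i$, $\Phi$ is affine on $[0,1-\alpha]$ and on $[1-\alpha,1]$. It suffices to bound it when all $p_i\in\{0,1-\alpha,1\}$. If some $p_i=1$, then $\Phi\le\rho\psi(1)=\rho_1$. If all $p_i=0$, then $\Phi=xe^{-x}\le1/e$. In the remaining case, $\ell\ge1$ of them equal $1-\alpha$ and the others vanish. Since $\alpha\le1/e$, we have $\ell\alpha^{\ell-1}\le1$ and $\alpha^\ell\le1/e$. Since also $\rho(1-\alpha)\le\rho_1$,
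\begin{equation*}
\Phi=e^{-x}\big[\rho(1-\alpha)\ell\alpha^{\ell-1}+x\alpha^\ell\big]\le(1+x)e^{-x}\max\{\rho_1,1/e\}\le\max\{\rho_1,1/e\}.
\end{equation*}
The estimates are uniform in the slot and in the algorithm. Hence $\overline c\le\max\{1/e,\rho_1\}$. \qed

\end{document}
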